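# Learning to Send Timely Updates through Almost Every Channel: $\ln^3K$ Regret Is Achievable and Unavoidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor that updates a receiver over one link with unknown random delay can learn its age-optimal waiting rule with regret $O(\ln K)$ after $K$ samples. This result relies on a closed-form threshold policy, and for general systems the worst-case regret is of order $\sqrt K$. We show that the worst case is exceptional. The model allows many sources, losses, two-way delay, sampling costs, and any bounded penalty of the capped ages. It also covers uncapped weighted age over a lossless channel. The unknown channel law lies in a smooth finite-dimensional family. A dithered plug-in algorithm has regret $O(\ln^3K)$ on average over the family, and $(\ln K)^{3+o(1)}$ at almost every channel. No threshold structure, action gap, curvature or mixing is assumed. The exponent 3 is exact: in a three-source system with two-valued delay, every causal policy has regret $\Omega(\ln^3K)$ on average, and along a subsequence at almost every channel. The upper bound holds for general semi-Markov decision processes with bounded bias whose parameter can be estimated without exploration.

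## I. Introduction

The Age of Information (AoI) [1] measures how old the receiver's newest sample is. When one source uses a channel with a known i.i.d. delay law, the age-optimal waiting time follows a threshold rule [2]. With several sources, it is in general found by dynamic programming over a continuum of age vectors [3].

For an unknown delay law, Tang, Chen, Sun, Wang and Song [4] learned the single-source threshold by stochastic approximation, with regret $O(\ln K)$. A matching minimax converse appears in [5], and related algorithms for nonlinear penalties appear in [6]. The analysis in [4] rests on two facts: the system renews in every frame, and a threshold error $\delta$ costs $O(\delta^2)$. As [4] observes, convergence rates are hard to obtain for the reinforcement learning methods used on larger AoI problems.

General learning theory gives either slow rates or fast rates under extra structure. For renewal systems, Neely [7] proved that the worst-case regret is of order $\sqrt K$, and of order $\ln K$ under strong concavity. For episodic decision processes with observed exogenous inputs, the minimax regret is again of order $\sqrt K$, up to logarithms [8]. Logarithmic regret is known for finite decision processes [9], [10], with constants that depend on the numbers of states and actions and on the gaps between actions. Such gaps disappear when waiting times can be tuned arbitrarily finely. Fast rates for plug-in control are also known in linear-quadratic systems [11], [12].

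This leaves a basic question. Is fast learning a special property of a few solvable models, or is it typical of status update systems? The contributions of this paper are as follows.

- We prove a sensitivity theorem for arbitrary systems with bounded bias. Over $n$ frames, a policy designed for a parameter that is wrong by $\delta$ loses $O((1+n|\delta|^2)\ln^2 n)$, on average over the parameter.
- We obtain one algorithm whose regret is $O(\ln^3K)$ on average, $O(\ln^3K\,(\ln\ln K)^2)$ at almost every channel, and $O(\sqrt K)$ at every channel. The bounds do not involve the sizes of the state and action spaces.
- We construct a status update system in which no policy improves on $\ln^3K$. Thus the logarithmic rate of [4] does not extend to all systems, and the exact price of generality is a factor $\ln^2K$.

Several tools are classical. Plug-in control goes back to Mandl [13], and perturbation analysis of Markov chains to Schweitzer [14]. Lai [15] averaged bandit regret over the parameter. The variance doubling step in Appendix A is of the type used by Peligrad and Utev [16]. The last step of the converse follows the volume argument of universal coding [17]. The new ingredients are a way to make optimality replace mixing, and the construction showing that the resulting loss is real.

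## II. Problem Formulation

### A. System Model

$N$ sources share a channel that carries one packet at a time. Frame $k$ begins when the feedback for packet $k-1$ arrives. The scheduler chooses a source $i_k$ and a waiting time $W_k\in\mathcal W$. After waiting, it samples that source at cost $C_{i_k}\ge0$ and transmits. Here $\mathcal W$ is any countable subset of $[0,W_{\max}]$, for example all its rational points.

The channel outcome $\xi_k=(D_k,D_k',I_k)$ consists of the forward delay, the feedback delay and a success indicator. The feedback reveals $\xi_k$.

The outcomes are i.i.d. Their law belongs to a minimal regular exponential family with sufficient statistic $\mathsf T$ and unknown mean parameter $\theta=\mathbb E[\mathsf T(\xi)]$. We know that $\theta\in\Theta_0$, a compact convex subset, with nonempty interior, of the open parameter domain in $\mathbb R^d$. Near $\Theta_0$, we assume that $\mathbb E_\theta(D+D')^2$ is bounded and $\mathbb E_\theta D$ is bounded away from zero.

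Examples include all laws with a given finite support. They also include exponential, gamma and log-normal delays with independent losses.

### B. Age of Information

Let $A_i(t)$ be the time since the newest delivered sample of source $i$ was taken, and let $\mathbf A=(A_1,\dots,A_N)$. The initial ages are fixed. For a penalty function $g$, the cost and length of frame $k$ are

$$
Y_k=\int_{\text{frame }k}g(\mathbf A(t))\,\mathrm dt+C_{i_k},\qquad L_k=W_k+D_k+D_k'. \tag{1}
$$

We treat two settings.

**Setting A (capped ages).** The penalty is any bounded Borel function of $(\min\{A_i,A_{\max}\})_{i\le N}$.

**Setting B (linear ages).** The penalty is $\sum_iw_iA_i$ with $w_i>0$ and no cap. There are no losses, $D'=0$, $0\in\mathcal W$, and $D\in[d_0,d_1]$ with $d_0>0$.

### C. Optimization Problem Formulation

A causal policy chooses each action from past observations and private randomness. Put

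$$
\overline h_K=\frac{\mathbb E_\theta\sum_{k\le K}Y_k}{\mathbb E_\theta\sum_{k\le K}L_k}.
$$

Let $h(\theta)$ be the infimum of $\limsup_K\overline h_K$ over causal policies that know $\theta$.

**Problem 1.** Without knowing $\theta$, minimize the growth of the regret

$$
\Delta_K(\theta)=\mathbb E_\theta\sum_{k=1}^K\big(Y_k-h(\theta)L_k\big). \tag{2}
$$

The optimality gap studied in [4] is $\overline h_K-h(\theta)=\Delta_K/\mathbb E_\theta\sum_{k\le K}L_k$, which has the order of $\Delta_K/K$.

## III. Problem Resolution

We first isolate the three properties that the proofs use. We then study the offline policy under a wrong parameter, describe the online algorithm, and state the regret bounds.

### A. A Semi-Markov Reformulation

Consider a system with Borel state, action and outcome spaces. In state $s$, an admissible action $a$ produces an observed outcome $\xi$ with density $p_\theta(\xi\mid s,a)$. The cost $y$, the length $\ell\ge0$ and the next state $F$ are known Borel functions of $(s,a,\xi)$. The density is jointly Borel.

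Fix $r\in(0,1]$, and let $\Theta_t$ be the closed $t$-neighborhood of $\Theta_0$. The model is defined on $\Theta_{3r}$. The assumptions share one constant $B\ge1$.

**Assumption 1 (smooth channel).** There is a function $V\ge\max\{1,|y|,\ell\}$ such that, for all $(s,a)$ and all $\theta,\theta+\delta\in\Theta_{3r}$ with $|\delta|\le r$,

$$
\int V\,(p_\theta+|\nabla p_\theta|)\le B,\qquad \int\ell\,p_\theta\ge\frac1B, \tag{3a}
$$

$$
\int V\,|p_{\theta+\delta}-p_\theta-\delta\cdot\nabla p_\theta|\le B|\delta|^2,\qquad
\int\frac{(p_{\theta+\delta}-p_\theta)^2}{p_\theta}\le B|\delta|^2. \tag{3b}
$$

The integrals are over the outcome.

**Assumption 2 (bounded bias).** The function $h$ is Borel. For every $\varepsilon>0$ there are a function $u_\theta^\varepsilon(s)$ with $|u_\theta^\varepsilon|\le B$ and a stationary policy $\pi_\theta^\varepsilon(s)$, both Borel in $(\theta,s)$, with the following property. The Bellman residual

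$$
\int\big[y-h(\theta)\ell+u_\theta^\varepsilon(F)\big]p_\theta-u_\theta^\varepsilon(s) \tag{4}
$$

is at least $-\varepsilon$ for every admissible action, and at most $\varepsilon$ for $a=\pi_\theta^\varepsilon(s)$.

**Assumption 3 (informative feedback).** There are estimators $\widetilde\theta_n\in\Theta_0$, computed from the first $n$ frames, such that

$$
\mathbb E_\theta|\widetilde\theta_n-\theta|^{d+3}\le Bn^{-(d+3)/2}
$$

for every $\theta\in\Theta_0$ and every causal policy.

**Lemma 1.** *Settings A and B satisfy Assumptions 1–3 for suitable $r$ and $B$. In Setting B this holds after discarding certain actions, which leaves $h$ unchanged.*

The proof is in Appendix D. Assumption 2 is not a mixing condition. The controlled chain may be periodic or reducible, or may mix arbitrarily slowly.

Sum (4) over frames and let $\varepsilon\to0$. For every initial state, every causal policy and every $m$, this gives

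$$
\mathbb E_\theta\sum_{k=1}^m\big(Y_k-h(\theta)L_k\big)\ge-2B. \tag{5}
$$

Under $\pi_\theta^\varepsilon$, the same sum is at most $2B+m\varepsilon$. Together with (3a), these bounds imply $|h|\le B^2$.

Unless stated otherwise, $c$ denotes a constant that depends only on $(B,r,\Theta_0)$ and may change from line to line.

### B. Optimal Offline Policy under a Wrong Parameter

Let $n$ be a power of two. Suppose that $\pi_\theta^{1/n}$ is used while the true parameter is $\theta+\delta$. Its worst regret over initial states is

$$
R_n(\theta,\delta)=\sup_s\left(\mathbb E^s_{\theta+\delta}\sum_{k=1}^n\big(Y_k-h(\theta+\delta)L_k\big)\right)^+.
$$

**Theorem 1.** *Under Assumptions 1 and 2, let $|\delta|\le r$. Then $R_n(\theta,\delta)\le c(1+n|\delta|)$ for every $\theta\in\Theta_r$, and*

$$
\int_{\Theta_r}R_n(\theta,\delta)\,\mathrm d\theta\le c\,(1+n|\delta|^2)\ln^2(2n). \tag{6}
$$

The proof is in Appendix A, and its idea is as follows. To first order, the parameter error changes the cost of $m$ frames by $\delta\cdot Z_m$, where $Z_m$ is a sum along the trajectory. Suppose that the mean of $Z_m$ depended strongly on the initial state. A controller could then profit from both perturbations $\pm\delta$, which would force $h$ to bend sharply downward at $\theta$. But the second differences of a bounded function average to $O(|\delta|^2)$ against a smooth weight. Optimality therefore limits the memory of $Z_m$ on every time scale.

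### C. Proposed Online Algorithm

Take any admissible action in frame 1. Then, for $n=1,2,4,\dots$, do the following.

- After frame $n$, compute $\widetilde\theta_n$. In Settings A and B, this is the empirical mean of $\mathsf T(\xi_k)$ projected onto $\Theta_0$.
- Draw $U_n$ uniformly from the unit ball, independently of the past, and set
$$
\widehat\theta_n=\widetilde\theta_n+\frac r{\sqrt n}U_n. \tag{7}
$$
- Use $\pi^{1/n}_{\widehat\theta_n}$ in frames $n+1,\dots,2n$.

The algorithm does not need the horizon. It solves $\lceil\log_2K\rceil$ offline problems in $K$ frames, each only approximately. The dither in (7) prevents the estimate from concentrating on parameters whose optimal policies are fragile.

### D. Theoretic Analysis

**Theorem 2.** *Under Assumptions 1–3, there is a function $M\ge0$ with $\int_{\Theta_0}M\le c$ such that, for all $K\ge16$, the algorithm satisfies*

$$
\int_{\Theta_0}\Delta_K(\theta)^+\,\mathrm d\theta\le c\ln^3K, \tag{8a}
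$$

$$
\Delta_K(\theta)\le M(\theta)\ln^3K\,(\ln\ln K)^2\qquad(\theta\in\Theta_0), \tag{8b}
$$

$$
\sup_{\theta\in\Theta_0}\Delta_K(\theta)\le c\sqrt K. \tag{8c}
$$

In particular, $M$ is finite almost everywhere, and it is at most $c/\eta$ outside a set of measure $\eta$. Inequality (8a) bounds the Bayesian regret for every prior with bounded density. The order in (8c) cannot be improved in general [7].

**Theorem 3.** *There is an instance of Setting A with three sources, no losses, immediate feedback and no sampling cost, in which $D\in\{2,3\}$ and $\Pr(D=3)=\theta\in\Theta_0=[1/4,3/4]$, with the following property. For absolute constants $\kappa,c>0$, every causal policy satisfies*

$$
\int_{\Theta_0}\Delta_K(\theta)\,\mathrm d\theta\ge\kappa\ln^3K-c\quad\text{for all }K, \tag{9a}
$$

$$
\limsup_{K\to\infty}\frac{\Delta_K(\theta)}{\ln^3K}>0\quad\text{for almost every }\theta\in\Theta_0. \tag{9b}
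$$

Thus (8a) is sharp up to a constant, and the exponent 3 in (8b) is sharp. The extra logarithms disappear when the controlled system forgets its past quickly.

**Corollary 1.** *Suppose in addition that, for some $m_0$ and all $\theta$ and $\varepsilon$, the $m_0$-step laws of the state under $(\theta,\pi^\varepsilon_\theta)$ from any two initial states are within total variation distance $1/2$. Then the right side of (8a) improves to $c\ln K$, where $c$ also depends on $m_0$.*

In the single-link model of [4], the state is the latest delay, so this condition holds with $m_0=1$.

Theorem 2 and Corollary 1 are proved in Appendix B, and Theorem 3 in Appendix C.

## IV. Conclusions

Fast learning of update policies needs neither a threshold rule nor a renewal structure. With bounded bias and informative feedback, the optimality gap is $(\ln K)^{3+o(1)}/K$ at almost every channel, and no smaller exponent holds for all systems.

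The result has three limits. The channel family is finite-dimensional, whereas the single-link result of [4] is nonparametric. The algorithm calls an offline solver, whose complexity we do not bound. Finally, the penalty in Theorem 3 is constructed for the purpose and is not monotone. The exact exponent for weighted linear age, which is at most 3 by Theorem 2, remains open.

## Appendix A: Proof of Theorem 1

Fix $n$. For $\theta\in\Theta_{2r}$, write $u=u_\theta^{1/n}$ and use the policy $\pi_\theta^{1/n}$ throughout. At the action chosen by this policy, define

$$
G(s,\xi)=y-h(\theta)\ell+u(F)-u(s),\qquad
\gamma(s)=\int G\,\nabla p_\theta,\qquad
\bar\ell(s)=\int\ell\,p_\theta.
$$

Then $|G|\le cV$, $|\int Gp_\theta|\le1/n$, $|\gamma|\le c$ and $\bar\ell\in[1/B,B]$.

Fix a reference state $s^\circ$ and put

$$
\sigma=\frac{\mathbb E_\theta^{s^\circ}\sum_{k\le n}\gamma(s_k)}{\mathbb E_\theta^{s^\circ}\sum_{k\le n}\bar\ell(s_k)},\qquad
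f=\gamma-\sigma\bar\ell,\qquad
Z_m=\sum_{k=1}^mf(s_k).
$$

Both $\sigma$ and $f$ are bounded by $c$. For powers of two $m\le n$, let

$$
z_m(s)=\mathbb E_\theta^sZ_m,\qquad
b_m=\sup_s|z_m(s)|,\qquad
x_m=\sup_s\left(\frac{\mathbb E_\theta^s|Z_m|^2}{m}\right)^{1/2}.
$$

The choice of $\sigma$ gives $z_n(s^\circ)=0$. Also put

$$
e(\delta)=h(\theta+\delta)-h(\theta)-\sigma\cdot\delta.
$$

All these quantities depend on $\theta$. Suprema over $s$ of jointly Borel functions are universally measurable, so they can be integrated. Fix a smooth function $0\le\varphi\le1$ that equals 1 on $\Theta_r$ and vanishes outside $\Theta_{2r}$. Define

$$
X_m=1+\int x_m\varphi\,\mathrm d\theta.
$$

**Step 1: expansion of the regret.** Let $|\delta|\le r$. Under $\theta+\delta$ and from state $s$, let $\rho_m(s,\delta)$ be the regret over $m$ frames. Let $T_m(s,\delta)\in[m/B,Bm]$ be their expected total length. We have the identity

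$$
Y_k-h(\theta+\delta)L_k=\big[G(s_k,\xi_k)-(\sigma\cdot\delta)L_k\big]-e(\delta)L_k+u(s_k)-u(s_{k+1}).
$$

By (3a) and (3b), the bracket has conditional mean $\delta\cdot f(s_k)+O(1/n+|\delta|^2)$ under $\theta+\delta$. Hence

$$
\big|\rho_m-\delta\cdot\mathbb E_{\theta+\delta}^sZ_m+e(\delta)T_m\big|\le c(1+m|\delta|^2). \tag{10}
$$

In particular,

$$
\rho_n=-[h(\theta+\delta)-h(\theta)]\,T_n+O(1+n|\delta|).
$$

By (5), $\rho_n\ge-2B$. Letting $n\to\infty$ gives $h(\theta+\delta)-h(\theta)\le c|\delta|$. For $\theta\in\Theta_r$, we may exchange the two parameters, so $|h(\theta+\delta)-h(\theta)|\le c|\delta|$. This proves $R_n\le c(1+n|\delta|)$.

Now assume $m|\delta|^2\le1$. Let $Q$ be the likelihood ratio of the first $m$ frames under $\theta+\delta$ with respect to $\theta$. By (3b) and successive conditioning,

$$
\mathbb E_\theta^s(Q-1)^2\le(1+B|\delta|^2)^m-1\le cm|\delta|^2.
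$$

The Cauchy–Schwarz inequality gives $|\mathbb E^s_{\theta+\delta}Z_m-z_m(s)|\le cm|\delta|x_m$. Thus (10) becomes

$$
\big|\rho_m(s,\delta)-\delta\cdot z_m(s)+e(\delta)T_m(s,\delta)\big|\le c\,\Gamma,
\qquad \Gamma:=1+m|\delta|^2(1+x_m). \tag{11}
$$

**Step 2: the remainder $e(\delta)$ is small on average.** By the Markov property,

$$
0=z_n(s^\circ)=\sum_{i=0}^{n/m-1}\mathbb E_\theta^{s^\circ}z_m(s_{im+1}). \tag{12}
$$

So some state satisfies $\delta\cdot z_m(s)\le0$. At that state, (11) and (5) yield $m\,e(\delta)^+\le c\Gamma$. The same bound holds for $-\delta$.

Since $|e|=2e^+-e$,

$$
|e(\delta)|+|e(-\delta)|=2e(\delta)^++2e(-\delta)^+-\big[h(\theta+\delta)+h(\theta-\delta)-2h(\theta)\big].
$$

By a change of variables, the integral of the last bracket against $\varphi$ equals

$$
\int h(\theta)\big[\varphi(\theta-\delta)+\varphi(\theta+\delta)-2\varphi(\theta)\big]\mathrm d\theta.
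$$

This is $O(|\delta|^2)$, because $h$ is bounded and $\varphi$ is smooth. Therefore

$$
\int m|e(\delta)|\,\varphi\,\mathrm d\theta\le c\,(1+m|\delta|^2X_m). \tag{13}
$$

**Step 3: the initial state has limited influence.** For every state $s$, (11) and (5) give

$$
-\delta\cdot z_m(s)\le Bm|e(\delta)|+c\Gamma.
$$

Apply this to the $2d$ signed coordinate vectors $\delta_1,\dots,\delta_{2d}$ of length $t\le\min\{r,m^{-1/2}\}$. We obtain

$$
t\,b_m\le c\Big(1+mt^2(1+x_m)+\sum_im|e(\delta_i)|\Big).
$$

By (13), it follows that $\int b_m\varphi\le c(t^{-1}+mtX_m)$. Since $X_m\ge1$, the choice $t=r/\sqrt{mX_m}$ is allowed. It gives

$$
\int b_m\varphi\,\mathrm d\theta\le c\sqrt{mX_m}. \tag{14}
$$

**Step 4: doubling the time scale.** For $2m\le n$, split $Z_{2m}$ into two halves. Given the first $m$ frames, the second half has mean $z_m(s_{m+1})$. Hence

$$
\mathbb E_\theta^s|Z_{2m}|^2\le2mx_m^2+2\sqrt m\,x_mb_m,
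\qquad\text{so}\qquad
x_{2m}\le x_m+\frac{b_m}{2\sqrt m}. \tag{15}
$$

Integrating and using (14) gives $X_{2m}\le X_m+c\sqrt{X_m}$. Thus $\sqrt{X_{2m}}\le\sqrt{X_m}+c$. Since $X_1\le c$,

$$
X_m\le c\ln^2(2m). \tag{16}
$$

**Step 5: conclusion.** Let $m$ be the largest power of two with $m\le n$ and $m|\delta|^2\le1$. By (11),

$$
\sup_s\rho_m(s,\delta)^+\le|\delta|b_m+Bm|e(\delta)|+c\Gamma.
$$

By (13) and (14), the right side has integral at most $cX_m$ against $\varphi$. Split the $n$ frames into $n/m\le1+2n|\delta|^2$ blocks of length $m$, and condition on the state at the start of each block. This gives

$$
\int_{\Theta_r}R_n(\theta,\delta)\,\mathrm d\theta\le c\,(1+n|\delta|^2)X_m. \tag{17}
$$

Together with (16), this proves (6). ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

For $n=2^j$, put $E_j(\theta)=\mathbb E_\theta R_n(\widehat\theta_n,\theta-\widehat\theta_n)$. Because $R_n$ is a supremum over initial states, $E_j$ bounds the regret in frames $n+1,\dots,2n$. Let $J=\lceil\log_2K\rceil$. Applying (5) to frames $K+1,\dots,2^J$ gives

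$$
\Delta_K(\theta)\le\Delta_{2^J}(\theta)+2B\le c+\sum_{j<J}E_j(\theta). \tag{18}
$$

We always have $R_n\le cn$. Hence both bounds of Theorem 1 extend to $|\delta|>r$, wherever the true parameter lies in $\Theta_0$.

*Proof of (8c).* Assumption 3 gives $\mathbb E_\theta|\widehat\theta_n-\theta|\le c/\sqrt n$. The pointwise bound in Theorem 1 then gives $E_j\le c2^{j/2}$. Sum this in (18).

*Proof of (8a).* The estimate $\widehat\theta_n$ lies in $\Theta_r$. Its density at $\theta'$ is a constant multiple of $n^{d/2}\Pr_\theta(|\widetilde\theta_n-\theta'|\le r/\sqrt n)$. By Assumption 3 and Markov's inequality, this density is at most

$$
c\,n^{d/2}\big(1+\sqrt n\,|\theta-\theta'|\big)^{-d-3}.
$$

Integrate over $\theta\in\Theta_0$, substitute $\delta=\theta-\theta'$, and apply (6) to the integral over $\theta'$. We obtain

$$
\int_{\Theta_0}E_j\,\mathrm d\theta
\le c\ln^2(2n)\int_{\mathbb R^d}\frac{n^{d/2}(1+n|\delta|^2)}{(1+\sqrt n|\delta|)^{d+3}}\,\mathrm d\delta
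\le c(j+1)^2. \tag{19}
$$

Summing in (18) proves (8a).

*Proof of (8b).* By (19), the function

$$
M_0(\theta)=\sum_{j\ge0}\frac{E_j(\theta)}{(j+1)^3\ln^2(j+2)}
$$

has integral at most $c$. Moreover, $\sum_{j<J}E_j\le M_0J^3\ln^2(J+1)$. Take $M=c(1+M_0)$. ∎

*Proof of Corollary 1.* Total variation distance contracts by a factor $1/2$ every $m_0$ steps. Since $f$ is bounded, $|z_m(s)-z_m(s')|\le cm_0$ for all $s,s'$. By (12), $b_m\le cm_0$. The increments in (15) are then summable over powers of two, so $X_m$ is bounded. By (17), the right side of (19) becomes a constant, and (18) gives the claim. ∎

## Appendix C: Proof of Theorem 3

Write $D_k=2+\xi_k$, where the $\xi_k$ are i.i.d. Bernoulli$(\theta)$. We first build a game in which an estimation error $t$ costs at least a constant times

$$
\omega(t)=t^2\ln^2(1/t),\qquad\omega(0)=0,
$$

per frame. We then realize the game by an age penalty. All constants in this appendix are absolute.

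**Step 1: the game.** A *label* is a pair $q=(\alpha,\mathbf b)$, where $\alpha\in[1/4,3/4]$ is rational and $\mathbf b$ is a finite binary word. Write $q\oplus\xi$ for the label obtained by appending $\xi$ to the word.

For $j\ge1$, cut $\mathbf b$ into consecutive blocks of length $4^j$. If no block is complete, put $\psi_j(q)=0$. Otherwise, let $S$ be the number of ones in the last complete block, and define that block's *score* as

$$
\psi_j(q)=\mathbf 1\{S>\alpha4^j\}-\Pr\big(\mathrm{Bin}(4^j,\alpha)>\alpha4^j\big).
$$

Set $\Psi(q)=\sum_{j\ge1}j2^{-j}\psi_j(q)$, so that $|\Psi|\le2$.

Before seeing $\xi_k$, a player announces any label $q_k=(\alpha_k,\mathbf b_k)$. The cost of round $k$ is

$$
y_k^\circ=(\xi_k-\alpha_k)\Psi(q_k)+H\,\mathbf 1\{q_{k+1}\ne q_k\oplus\xi_k\}, \tag{20}
$$

where $H$ is given by the next lemma.

**Lemma 2.** *There are $H,\kappa_1>0$ with the following property. Start from any label $q_1=(\alpha,\mathbf b)$ and set $q_{k+1}=q_k\oplus\xi_k$. For every $\theta\in\Theta_0$ and every bounded, possibly randomized, stopping time $\tau$,*

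$$
\mathbb E_\theta\sum_{k\le\tau}(\xi_k-\alpha)\Psi(q_k)\ge\kappa_1\,\omega(|\theta-\alpha|)\,\mathbb E_\theta\tau-H.
$$

*Proof.* Put $\delta=\theta-\alpha$. Both $q_k$ and $\{\tau\ge k\}$ are determined before $\xi_k$. The left side therefore equals $\delta\,\mathbb E\sum_{k\le\tau}\Psi(q_k)$, and we may assume $0<|\delta|\le1/2$.

Fix $j$ and let $m=4^j$. Call a block *fresh* if it contains no symbol of the initial word. A fresh block has mean score

$$
\mu_j=\Pr(\mathrm{Bin}(m,\theta)>\alpha m)-\Pr(\mathrm{Bin}(m,\alpha)>\alpha m).
$$

Note that

$$
\frac{\mathrm d}{\mathrm dt}\Pr(\mathrm{Bin}(m,t)>\alpha m)=m\Pr\big(\mathrm{Bin}(m-1,t)=\lfloor\alpha m\rfloor\big).
$$

Hence $\delta\mu_j\ge0$. If $|\delta|2^j\le1$ and $t$ lies between $\alpha$ and $\theta$, then $\lfloor\alpha m\rfloor$ is within $\sqrt m+1$ of $(m-1)t$. By Stirling's formula, the derivative is then at least $\kappa_0\sqrt m$ for an absolute $\kappa_0>0$. Thus

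$$
\delta\mu_j\ge\kappa_0\delta^22^j\qquad\text{whenever }|\delta|2^j\le1. \tag{21}
$$

Let $\nu$ be the number of fresh blocks that begin by time $\tau$, and let $\chi_1,\chi_2,\dots$ be the scores of the fresh blocks. The event $\{\nu\ge i\}$ is decided before block $i$ begins. Therefore $\mathbb E\sum_{i\le\nu}\chi_i=\mu_j\mathbb E\nu$. Also, $m\nu\ge\tau-m$.

During fresh block $i+1$ we have $\psi_j(q_k)=\chi_i$. Fewer than $2m$ rounds precede the second fresh block, and among $\chi_1,\dots,\chi_\nu$ only the last two can be used fewer than $m$ times. Hence

$$
\Big|\sum_{k\le\tau}\psi_j(q_k)-m\sum_{i\le\nu}\chi_i\Big|\le4m.
$$

It follows that $\delta\,\mathbb E\sum_{k\le\tau}\psi_j(q_k)\ge\delta\mu_j\mathbb E\tau-5|\delta|4^j$.

Use this bound for $j\le J$, and use $\delta\psi_j\ge-|\delta|$ for $j>J$. Since $\sum_{j>J}j2^{-j}\le3J2^{-J}$ and $\sum_{j\le J}j2^j\le2J2^J$,

$$
\delta\,\mathbb E\sum_{k\le\tau}\Psi(q_k)\ge
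\Big[\sum_{j\le J}j2^{-j}\delta\mu_j-3|\delta|J2^{-J}\Big]\mathbb E\tau-10|\delta|J2^J. \tag{22}
$$

Fix an integer $a\ge1$ with $3(a+2)^22^{-a}\le\kappa_0/16$. Let $J$ be the least integer with $|\delta|J2^J\ge2^a$. Then $J\ge2$ and $|\delta|J2^J\le2^{a+2}$. The last term in (22) is thus at most $H:=40\cdot2^a$ in absolute value.

Put $I=\lfloor\log_2(1/|\delta|)\rfloor\ge1$. We have $J\le I+1+a\le(a+2)I$. Also $4^J\ge J2^J\ge2^I$, so $J\ge I/2$. By (21),

$$
\sum_{j\le J}j2^{-j}\delta\mu_j\ge\kappa_0\delta^2\sum_{j\le\min\{I,J\}}j\ge\frac{\kappa_0\delta^2I^2}{8},
$$

whereas

$$
3|\delta|J2^{-J}\le3\delta^2J^22^{-a}\le\frac{\kappa_0\delta^2I^2}{16}.
$$

Finally, $I\ge\frac12\ln(1/|\delta|)$. The lemma holds with $\kappa_1=\kappa_0/64$. ∎

Now take any player. Split rounds $1,\dots,K$ into maximal runs within which $q_{k+1}=q_k\oplus\xi_k$. Apply Lemma 2 conditionally at the start of each run. Every run after the first is preceded by a payment of $H$. Hence

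$$
\mathbb E_\theta\sum_{k\le K}y_k^\circ\ge\kappa_1\sum_{k\le K}\mathbb E_\theta\,\omega(|\theta-\alpha_k|)-H. \tag{23}
$$

**Step 2: realization by an age penalty.** Let $\mathcal W$ be the rationals in $(0,1/2)$. Fix a bijection $q\mapsto W(q)$ from labels to $\mathcal W$. Choosing $W_k$ then amounts to announcing $q_k$. The time between samples $k$ and $k+1$ is

$$
2+\xi_k+W(q_{k+1})\in(2,3.5).
$$

Take $A_{\max}=12$, and let $A_{(1)}\le A_{(2)}\le A_{(3)}$ be the sorted capped ages. Put $g=0$ when $A_{(1)}\notin[3,4)$. When $A_{(1)}\in[3,4)$, there are two cases.

- Suppose that $A_{(2)}-A_{(1)}=2+\xi+W(q')$ and $A_{(3)}-A_{(2)}=2+\xi'+W(q)$ for bits $\xi,\xi'$ and labels $q'$, $q=(\alpha,\mathbf b)$. Such a representation is unique. Put
$$
g=(\xi-\alpha)\Psi(q)+H\,\mathbf 1\{q'\ne q\oplus\xi\}.
$$
- Otherwise, put $g=H+2$.

This penalty is bounded and Borel. Adding 2 would make it nonnegative without changing the regret.

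Consider frame $k+2$ with $k\ge3$. The smallest age starts at $D_{k+1}\le3$ and ends above 4. It therefore spends exactly one time unit in $[3,4)$.

If packets $k-1,k,k+1$ come from three different sources, no age is capped during that unit. The two age gaps are then the last two inter-sample times, so $Y_{k+2}=y_k^\circ$.

Otherwise, one uncapped gap spans at least two inter-sample times and exceeds 4. Some gap still exceeds 4 after capping, since an active cap makes the two gaps sum to more than 8. In this case $Y_{k+2}=H+2\ge y_k^\circ$.

A round-robin scheduler that fixes $\alpha$ and always announces $q_{k+1}=q_k\oplus\xi_k$ has expected cost at most $2|\theta-\alpha|$ per frame after the fourth. Since $\alpha$ can be arbitrarily close to $\theta$, we have $h(\theta)\le0$. By (23), every causal policy therefore satisfies

$$
\Delta_K(\theta)\ge\kappa_1\sum_{k\le K}\mathbb E_\theta\,\omega(|\theta-\alpha_k|)-c. \tag{24}
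$$

**Step 3: estimation error.** Given the private randomness, $\alpha_{k+1}$ is a function of $k$ bits. For $\theta\in\Theta_0$, each atom of $\mathrm{Bin}(k,\theta)$ has mass at most $c/\sqrt k$. Hence, for some $c_1\ge1$ and every $\eta>0$,

$$
\int_{\Theta_0}\Pr_\theta\Big(|\alpha_{k+1}-\theta|\le\frac\eta{\sqrt k}\Big)\mathrm d\theta
\le\frac{2\eta}{\sqrt k}\sum_{\mathbf b\in\{0,1\}^k}\max_{\theta\in\Theta_0}\Pr_\theta(\mathbf b)
\le c_1\eta.
$$

Let $E\subseteq\Theta_0$ have measure $|E|>0$, and take $\eta=|E|/(2c_1)\le1/4$. For $t_0\le1/4$ and $t\in[t_0,1/2]$, we have $\omega(t)\ge\omega(t_0)$. Therefore

$$
\int_E\mathbb E_\theta\,\omega(|\alpha_{k+1}-\theta|)\,\mathrm d\theta
\ge\frac{|E|}2\,\omega\Big(\frac\eta{\sqrt k}\Big)
\ge\frac{|E|^3}{32c_1^2}\cdot\frac{\ln^2k}{k}.
$$

Summing in (24) gives

$$
\int_E\Delta_K(\theta)\,\mathrm d\theta\ge\kappa_2|E|^3\ln^3K-c \tag{25}
$$

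for an absolute $\kappa_2>0$. The choice $E=\Theta_0$ proves (9a).

If (9b) failed, then by (5) the ratio $\Delta_K/\ln^3K$ would tend to zero on a set of positive measure. By Egorov's theorem, it would do so uniformly on some $E$ with $|E|>0$. This contradicts (25). ∎

## Appendix D: Proof of Lemma 1

The state is the age vector $x$ at the start of a frame. In this appendix, constants may depend on the system, but not on $\theta$ or on the discount factor $\beta$.

**Assumptions 1 and 3.** Take $V=c(1+D+D')$. This is an envelope in Setting A, and also in Setting B once the ages are shown below to be bounded.

Write $p_\theta=\exp(\zeta\cdot\mathsf T-\Phi(\zeta))$, where $\zeta=\zeta(\theta)$ is smooth. The first two derivatives of $p_\theta$ equal $p_\theta$ times polynomials in $\mathsf T$. All moments of $\mathsf T$ are locally bounded. For small $r$, Taylor's formula and the Cauchy–Schwarz inequality give (3a) and the first bound in (3b).

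For the second bound, put $\zeta'=\zeta(\theta+\delta)$. Then

$$
\int\frac{p_{\theta+\delta}^2}{p_\theta}=\exp\big(\Phi(2\zeta'-\zeta)-2\Phi(\zeta')+\Phi(\zeta)\big)=1+O(|\delta|^2).
$$

The Marcinkiewicz–Zygmund inequality gives Assumption 3 for the empirical mean of $\mathsf T$. Projection onto $\Theta_0$ does not increase the error.

**Discounted values.** For $\beta\in[1/2,1)$ and $\lambda\in\mathbb R$, define

$$
v(x)=\inf\ \mathbb E_\theta^x\sum_{k\ge1}\beta^{k-1}(Y_k-\lambda L_k),
$$

where the infimum is over causal policies. The action set is countable, and expected frame costs are $O(|x|+k)$. Value iteration therefore shows that $v$ is jointly Borel in $(\theta,\lambda,x)$ and satisfies

$$
v(x)=\inf_a\mathbb E_\theta\big[y-\lambda\ell+\beta v(F)\big]. \tag{26}
$$

Mean frame lengths are bounded above and away from zero. So $v(0)$ is continuous and strictly decreasing in $\lambda$, and it has a unique zero $\lambda_\beta(\theta)$. This zero is Borel in $\theta$. From now on, take $\lambda=\lambda_\beta(\theta)$.

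We show in each setting that $|v|\le c$ on the state space.

**Setting A.** Run the same actions and outcomes from two initial age vectors. The frame lengths coincide. After time $A_{\max}$, the two ages of each source either agree or are both capped. Hence $|v(x)|=|v(x)-v(0)|\le2A_{\max}\sup|g|$.

**Setting B.** Costs are nonnegative, and zero-wait round robin from $0$ has $Y_k\le cL_k$. Hence $0\le\lambda_\beta\le c$.

View a policy as a function of past outcomes, and let $\tau_i$ be the first frame in which it serves source $i$. Its discounted cost from $x$ equals its cost from $0$ plus

$$
\sum_iw_ix_iT_i,\qquad T_i=\mathbb E\sum_{k\le\tau_i}\beta^{k-1}L_k. \tag{27}
$$

In particular, $v\ge0$.

Take a policy whose cost from $0$ is at most 1. Continuation costs are nonnegative, so its expected cost up to frame $\tau_i$ is also at most 1. For $k\le\tau_i$,

$$
Y_k-\lambda_\beta L_k\ge\big(w_id_0(k-1)-\lambda_\beta\big)L_k.
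$$

The right side is at least $L_k$ after a bounded number of frames. Thus $T_i\le c$, and (27) gives $0\le v(x)\le1+c|x|$.

Let $t_j=\sum_{k\le j}\beta^{k-1}$, and define

$$
P(x)=\mathbb E_\theta[D]\,\min_{\varsigma}\sum_iw_ix_i\,t_{\varsigma(i)},
$$

where $\varsigma$ ranges over permutations of the sources. Serving all sources in a minimizing order, without waiting, leaves all ages at most $Nd_1$. Therefore $v(x)\le P(x)+c$.

Conversely, every policy has $T_i\ge\mathbb E_\theta[D]\,\mathbb E\,t_{\tau_i}$. Suppose that a policy serves source $j$ first, while $i$ maximizes $w_ix_i$. Exchanging the service positions of $i$ and $j$ shows that its cost is at least

$$
P(x)+\beta d_0(w_ix_i-w_jx_j).
$$

Hence there is a constant $c_2$ such that every action within 1 of the infimum in (26) serves a source $j$ with

$$
w_jx_j\ge\max_iw_ix_i-c_2. \tag{28}
$$

Declare only actions satisfying (28) admissible. Equation (26) remains valid.

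Frames last at most $\Lambda=W_{\max}+d_1$. Suppose that $w_ix_i>c_2+N\Lambda\max_lw_l$. During the next $N$ frames, (28) prevents any other source from being served twice before $i$ is served. So $i$ is served within these frames. The states reachable from the initial state thus form a bounded $\sigma$-compact set. We take this set as the state space, and on it $|v|\le c$.

**Assumption 2.** In either setting, put $u=v$. Let the policy choose the first action, in a fixed enumeration, that is within $1-\beta$ of the infimum in (26). This policy is Borel. The conditions on (4) hold with $\lambda_\beta$ in place of $h$ and with tolerance $\varepsilon_\beta=c(1-\beta)$.

Run the policy for $\beta$. Sum its upper inequality and the lower inequality for another discount factor $\beta'$ over $m$ frames, and let $m\to\infty$. By symmetry,

$$
|\lambda_\beta-\lambda_{\beta'}|\le c(\varepsilon_\beta+\varepsilon_{\beta'}).
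$$

So $\lambda_\beta$ converges uniformly, as $\beta\uparrow1$, to a Borel function $\lambda_*$. The conditions on (4) hold for $\lambda_*$ with arbitrarily small tolerance. In particular, $h\le\lambda_*$.

Finally, suppose that some policy, admissible or not, had $\limsup_K\overline h_K<\lambda<\lambda_*$. Its partial sums $\mathbb E\sum_{k\le K}(Y_k-\lambda L_k)$ would tend to $-\infty$. So would its discounted sums as $\beta\uparrow1$. But once $\lambda_\beta>\lambda$, these discounted sums are at least $v\ge-c$. This contradiction shows that $h=\lambda_*$. ∎
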